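\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\EE}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\Lii}{\mathcal L^2_\pi}
\newcommand{\error}{\mathcal E}
\newcommand{\dt}{\Delta t}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\SVDr}[1]{[\![#1]\!]_r}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Error Bound for\\ Laplace Transform Based Learning of Markov Semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generator of a Markov process can be learned from one trajectory by regressing its resolvent, which is the Laplace transform of the transfer operators. Kostic et al.\ (2025) proved an operator norm error bound for the resulting reduced rank estimator. Their argument combines Crouzeix's theorem, blocking of $\beta$-mixing sequences, vector and operator Bernstein inequalities, and perturbation of spectral projectors. We give a short, self-contained proof that needs none of these results. It uses a comparison of two norms, Cauchy's estimate, and one scalar Chernoff argument. The hypotheses, the rate and the logarithmic dependence on the confidence level are preserved. The singular value gap turns out to be unnecessary, and the bound holds for all ranks at once.
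\end{abstract}

\section{Introduction}

Continuous-time Markov processes model molecules, markets and climate, and their slow behavior is encoded in the spectrum of the infinitesimal generator (IG). The IG is unbounded, so it is a poor target for regression. Its resolvent is bounded, has the same eigenfunctions, and is an integral of transfer operators (TO), each of which can be estimated from data. This observation underlies the Laplace transform based Reduced Rank Regression (LaRRR) estimator of \citet{K25}. Their main theorem, Theorem~6.2, bounds its operator norm error, and their spectral guarantees are deduced from that bound. The purpose of this paper is to prove the theorem more simply.

\textbf{Related work.} Reduced rank regression for TOs is due to \citet{K22}. Its operator norm analysis for independent data, under a singular value gap, is due to \citet{K23}. \citet{K25} extend that analysis by a quadrature bound based on \citet{CP17} and by the method of blocks of \citet{Yu94}. We know of no other proof of their theorem. The sequel \citep{KLP26} establishes consistency for general Toeplitz filters, and again treats non-normal generators by Crouzeix's theorem.

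Concentration in Hilbert spaces along a trajectory has been studied by \citet{NRR20} for finite chains and by \citet{M25} for mixing data. Closest to our variance bound are \citet{KVR26,KBVR26}, who apply martingale inequalities after solving a Poisson equation. The second of these papers uses a spectral gap to control the conditional variances, as we do. Both also assume convergence to equilibrium that is uniform in the starting point, which is not among the hypotheses here.

Several of our devices are borrowed. That low-rank approximation needs no gap is known in numerical linear algebra \citep{C15,DI19}. Splitting a dependent sum into residue classes goes back to \citet{H63}. Exponential supermartingales for vector sums are developed by \citet{P94}, and the test function $\sqrt{1+\norm z^2}$ comes from tail estimates for stochastic integrals \citep{CM90,BP00}. The regularization and effective dimension estimates are standard, as is the control of an empirical inverse by a Hilbert--Schmidt deviation \citep{CDV07,FS20,K23}.

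\textbf{Contributions.} We reduce the theorem to four short propositions, all proved below. The main step shows that the whitened empirical cross-covariance and the target stretch every vector by nearly the same amount. This makes it unnecessary to estimate singular subspaces, and leaves a single family of random averages to control. Beyond elementary Hilbert space theory, complex analysis and probability, we use only the textbook facts on semigroups stated in Sec.~\ref{sec:background}. Table~\ref{tab} compares the two proofs.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Aspect & \citet{K25} & This paper\\
\midrule
Integration bias & Yosida approximation, Crouzeix's theorem & Cauchy's estimate\\
Rank reduction & perturbation of spectral projectors & triangle inequality, min--max\\
Dependence & $\beta$-mixing, independent blocks & conditioning on the past\\
Concentration & three imported Bernstein-type bounds & one bound, proved here\\
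Singular value gap & required & not required\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of the LaRRR error bound.}
\label{tab}
\end{table}

\section{Background}\label{sec:background}

\textbf{Markov theory.} As in \citet{K25}, $(X_t)_{t\ge0}$ is a stationary Markov process on $\mathcal X\subset\mathbb R^d$ with transition densities and invariant law $\pi$. Then $\pi$ has a density too, so $\Lii$ is infinite dimensional. The TOs $A_tf=\EE[f(X_t)\mid X_0=\cdot\,]$ form a strongly continuous contraction semigroup on $\Lii$, with generator $L$.

Let $w_\star=-\lambda_2(L+L^*)/2$. In variational form, this says that $\Re\langle Lf,f\rangle\le-w_\star\norm f^2$ for centered $f$ in the domain of $L$. Differentiating $\norm{A_tf}^2$ and using density, we get
\begin{equation}\label{eq:decay}
\norm{A_tf}_{\Lii}\le e^{-w_\star t}\norm f_{\Lii}\qquad\text{whenever }\textstyle\int f\,d\pi=0.
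\end{equation}
Summing over coordinates extends \eqref{eq:decay} to functions with values in a separable Hilbert space.

\textbf{Sectorial generators.} We call $L$ sectorial if, for some $\theta\in[0,\pi/2)$, its numerical range lies in $\{z:\Re z\le0,\ |\Im z|\le-\Re z\tan\theta\}$. In that case $t\mapsto A_t$ extends holomorphically to $|\arg z|<\pi/2-\theta$, and $\norm{A_z}\le1$ there \citep[Theorem~IX.1.24]{Kato}.

\textbf{Resolvent operator.} Fix a shift $\mu>0$. The resolvent $R_\mu=(\mu I-L)^{-1}$ is injective and equals $\int_0^\infty e^{-\mu t}A_t\,dt$. For a step $\dt$ and nodes $t_j=j\dt$, its trapezoid approximation is
\[
\widetilde R=\sum_{j=0}^{\ell}m_jA_{t_j},\qquad
m_j=\begin{cases}\frac12\dt\,e^{-\mu t_j},&j\in\{0,\ell\},\\ \dt\,e^{-\mu t_j},&0<j<\ell.\end{cases}
\]

\section{Problem formulation}

Let $\cH$ be a real separable reproducing kernel Hilbert space with a bounded feature map $\phi$. The injection $S\colon\cH\to\Lii$ is then Hilbert--Schmidt. With the convention $(f\otimes g)h=\langle g,h\rangle f$ and a regularization parameter $\gamma>0$, set
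\[
T_j=S^*A_{t_j}S=\EE[\phi(X_0)\otimes\phi(X_{t_j})],\qquad C=T_0,\qquad C_\gamma=C+\gamma I .
\]
Since $C=S^*S$, we have $\norm{C_\gamma^{-1/2}S^*}\le1$. The target is $Z=R_\mu S$. We write $H=S^*Z$, and $G=C_\gamma^{-1}H$ for the population ridge solution.

The data are $x_i=X_{i\dt}$ for $0\le i<n$. For $1\le\ell<n$, define
\[
\wh T_j=\frac1{n-j}\sum_{i=0}^{n-j-1}\phi(x_i)\otimes\phi(x_{i+j}),\qquad
\wh C=\wh T_0,\qquad \wh C_\gamma=\wh C+\gamma I,\qquad
\wh H=\sum_{j=0}^{\ell}m_j\wh T_j .
\]
Let $\wh B=\wh C_\gamma^{-1/2}\wh H$, and let $\SVDr{\cdot}$ denote the singular value decomposition truncated at rank $r$, with ties broken arbitrarily. The LaRRR estimator and its error are
\[
\wh G_r=\wh C_\gamma^{-1/2}\SVDr{\wh B},\qquad
\error(\wh G_r)=\norm{Z-S\wh G_r}_{\cH\to\Lii}.
\]
We denote the singular values of $Z$ by $\sigma_k$ and those of $\wh B$ by $\wh\sigma_k$. No estimator of rank $r$ has error below $\sigma_{r+1}$, and the question is how close LaRRR comes to this value.

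\section{Approach and main results}

The original proof compares $\wh G_r$ with a population estimator of rank $r$. Their singular subspaces must then be shown to be close, and this requires $\sigma_r>\sigma_{r+1}$. We never truncate a population operator. Instead we show that, for a small number $\rho$, the untruncated estimator $\wh G=\wh C_\gamma^{-1}\wh H$ satisfies
\begin{equation}\label{eq:key}
\norm{Z-S\wh G}\le\rho
\qquad\text{and}\qquad
\bigl|\,\norm{\wh Bh}-\norm{Zh}\,\bigr|\le\rho\norm h\quad\text{for all }h\in\cH .
\end{equation}
Truncation discards the directions in which $\wh B$ is small. By \eqref{eq:key}, $Z$ is small in those directions too, whichever they are. This yields
\begin{equation}\label{eq:oracle}
\error(\wh G_r)\le\min(\wh\sigma_{r+1},\sigma_{r+1})+3\rho\qquad\text{for every }r\ge1 .
\end{equation}
The only random quantities needed to bound $\rho$ are the norms $\norm{C_\gamma^{-1/2}(\wh T_j-T_j)}$. It is enough to bound them in Hilbert--Schmidt norm, so no operator concentration is involved.

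\section{Statistical learning guarantees}

We work under the three assumptions of \citet{K25}.
\begin{itemize}
\item[\textbf{(BK)}] \emph{Boundedness:} $\norm{\phi(x)}^2\le c_{\cH}$ for $\pi$-almost every $x$.
\item[\textbf{(RC)}] \emph{Regularity:} $HH^*\preceq(c_\alpha/\mu)^2C^{1+\alpha}$, where $c_\alpha>0$.
\item[\textbf{(SD)}] \emph{Spectral decay:} $\lambda_k(C)\le c_\beta k^{-1/\beta}$ for all $k\ge1$.
\end{itemize}
We also keep their choice of parameters. For $\delta\in(0,1)$, let
\begin{equation}\label{eq:param}
\dt=\eps=\left(\frac{\ln^3(n/\delta)}{\mu^{2(\alpha+\beta)/\alpha}\,n\,w_\star}\right)^{\frac{\alpha}{3\alpha+2\beta}},
\qquad
\gamma\asymp\left(\frac{\ln^3(n/\delta)}{n\,\dt\,w_\star}\right)^{\frac1{\alpha+\beta}},
\end{equation}
where $\asymp$ means that the ratio of the two sides lies in $[1/K,K]$ for a fixed $K\ge1$. Thus $\eps$ is their rate $\eps_n^\star(\delta)$. Finally, let $\tau_\ell=\sqrt{c_{\cH}}\,e^{-\mu\ell\dt}/\mu$. This is the cost of cutting off the Laplace integral at $t_\ell$.

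\begin{theorem}\label{thm:main}
Suppose that $L$ is sectorial, $w_\star>0$, $S$ has dense range, and \textup{(BK)}, \textup{(RC)}, \textup{(SD)} hold with $\alpha\in[1,2]$ and $\beta\in(0,1]$. Choose $\dt$ and $\gamma$ by \eqref{eq:param}. There is $\eps_0>0$, independent of $n,\delta,\ell,r$, with the following property. If $\eps\le\eps_0$ and $1\le\ell<n$, then with probability at least $1-\delta$, simultaneously for all $r\ge1$,
\begin{equation}\label{eq:main}
\error(\wh G_r)\le\min(\wh\sigma_{r+1},\sigma_{r+1})+6Kc_\alpha\,\eps+9\tau_\ell .
\end{equation}
In particular, with $c=7Kc_\alpha$ and for $n$ large enough, the following hold on this event.
\begin{enumerate}
\item[\textup{(a)}] If $\ell=\lfloor n/2\rfloor$, or more generally $\mu\ell\dt\ge2\ln(1/\eps)$, then $\error(\wh G_r)\le\min(\wh\sigma_{r+1},\sigma_{r+1})+c\,\eps$ for all $r$.
\item[\textup{(b)}] If $r$ is given and only $1/\ell=o(\eps)$ is assumed, then $\error(\wh G_r)\le2\sigma_{r+1}+c\,\eps$.
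\end{enumerate}
\end{theorem}

\noindent\emph{Proof sketch.} Proposition~\ref{prop:rank} gives \eqref{eq:oracle}, with $\rho$ controlled by three terms. The regularization bias is at most $Kc_\alpha\eps$ (Proposition~\ref{prop:reg}). The integration bias is at most $\tau_\ell+o(\eps)$ (Proposition~\ref{prop:quad}). The sampling error is $o(\eps)$ with probability at least $1-\delta$ (Proposition~\ref{prop:conc}). The complete proof is in App.~\ref{app}. $\Box$

\medskip
\textbf{Comparison to the original statement.} Theorem~6.2 of \citet{K25} asserts that $\error(\wh G_r)\lesssim\max(\wh\sigma_{r+1},\sigma_{r+1})+c\,\eps$ for a given $r$ with $\sigma_r>\sigma_{r+1}$, for $1/\ell=o(\eps)$ and $n$ large. This follows from (b), whose proof in fact allows any $c>0$. Their proof takes $\ell=n/2$, and for that choice (a) gives more: the leading constant is one, the maximum becomes a minimum, and $c$ involves no gap. The condition $\eps\le\eps_0$ says that $n\ge n_0\ln^3(n/\delta)$, where $n_0$ depends on the process, the kernel, $\mu$ and $K$. The required sample size is therefore polylogarithmic in $1/\delta$.

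\section{Conclusion}

The LaRRR error bound follows from the norm comparison \eqref{eq:key}, the analyticity of the semigroup, and the decay \eqref{eq:decay}. The comparison makes no use of how $\wh H$ is built, so it is also available for other filters of the semigroup. We have not tried to improve the exponent in \eqref{eq:param}, and we do not revisit the passage from the error bound to eigenvalue bounds.

\begin{thebibliography}{99}\small

\bibitem[Brze\'zniak and Peszat(2000)]{BP00}
Brze\'zniak, Z. and Peszat, S. Maximal inequalities and exponential estimates for stochastic convolutions in Banach spaces. In \emph{Stochastic Processes, Physics and Geometry: New Interplays, I}, CMS Conf. Proc. 28, 2000.

\bibitem[Caponnetto and De~Vito(2007)]{CDV07}
Caponnetto, A. and De~Vito, E. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.}, 7:331--368, 2007.

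\bibitem[Chow and Menaldi(1990)]{CM90}
Chow, P.-L. and Menaldi, J.-L. Exponential estimates in exit probability for some diffusion processes in Hilbert spaces. \emph{Stochastics and Stochastics Reports}, 29, 1990.

\bibitem[Cohen et~al.(2015)]{C15}
Cohen, M.~B., Elder, S., Musco, C., Musco, C., and Persu, M. Dimensionality reduction for $k$-means clustering and low rank approximation. In \emph{STOC}, 2015. arXiv:1410.6801.

\bibitem[Crouzeix and Palencia(2017)]{CP17}
Crouzeix, M. and Palencia, C. The numerical range is a $(1+\sqrt2)$-spectral set. \emph{SIAM J. Matrix Anal. Appl.}, 38:649--655, 2017.

\bibitem[Drineas and Ipsen(2019)]{DI19}
Drineas, P. and Ipsen, I.~C.~F. Low-rank matrix approximations do not need a singular value gap. \emph{SIAM J. Matrix Anal. Appl.}, 40, 2019. arXiv:1801.00670.

\bibitem[Fischer and Steinwart(2020)]{FS20}
Fischer, S. and Steinwart, I. Sobolev norm learning rates for regularized least-squares algorithms. \emph{J. Mach. Learn. Res.}, 21(205):1--38, 2020.

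\bibitem[Hoeffding(1963)]{H63}
Hoeffding, W. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[Kachaiev et~al.(2026a)]{KVR26}
Kachaiev, O., Villa, S., and Rosasco, L. Learning ergodic dynamical systems from a finite trajectory. arXiv:2607.22399, 2026a.

\bibitem[Kachaiev et~al.(2026b)]{KBVR26}
Kachaiev, O., Brogat-Motte, L., Villa, S., and Rosasco, L. Markov chain convergence in kernel-induced geometry. arXiv:2610.13916, 2026b.

\bibitem[Kato(1995)]{Kato}
Kato, T. \emph{Perturbation Theory for Linear Operators}. Classics in Mathematics. Springer, 1995.

\bibitem[Kostic et~al.(2022)]{K22}
Kostic, V.~R., Novelli, P., Maurer, A., Ciliberto, C., Rosasco, L., and Pontil, M. Learning dynamical systems via Koopman operator regression in reproducing kernel Hilbert spaces. In \emph{NeurIPS}, 2022.

\bibitem[Kostic et~al.(2023)]{K23}
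Kostic, V.~R., Lounici, K., Novelli, P., and Pontil, M. Sharp spectral rates for Koopman operator learning. In \emph{NeurIPS}, 2023.

\bibitem[Kostic et~al.(2025)]{K25}
Kostic, V.~R., Lounici, K., Halconruy, H., Devergne, T., Novelli, P., and Pontil, M. Laplace transform based low-complexity learning of continuous Markov semigroups. In \emph{ICML}, 2025. arXiv:2410.14477.

\bibitem[Kostic et~al.(2026)]{KLP26}
Kostic, V.~R., Lounici, K., and Pontil, M. Toeplitz based spectral methods for data-driven dynamical systems. arXiv:2602.09791, 2026.

\bibitem[Mirzaei et~al.(2025)]{M25}
Mirzaei, E., Maurer, A., Kostic, V.~R., and Pontil, M. An empirical Bernstein inequality for dependent data in Hilbert spaces and applications. arXiv:2507.07826, 2025.

\bibitem[Naor et~al.(2019)]{NRR20}
Naor, A., Rao, S., and Regev, O. Concentration of Markov chains with bounded moments. arXiv:1906.07260, 2019.

\bibitem[Pinelis(1994)]{P94}
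Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22:1679--1706, 1994.

\bibitem[Yu(1994)]{Yu94}
Yu, B. Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.}, 22:94--116, 1994.

\end{thebibliography}

\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\noindent App.~\ref{app:approx} contains the three deterministic estimates and App.~\ref{app:var} the probabilistic one. App.~\ref{app:final} combines them. The hypotheses of Theorem~\ref{thm:main} are in force throughout. In particular, $\norm S^2=\norm C\le\tr C\le c_{\cH}$.

\section{Statistical learning theory}\label{app}

\subsection{Approximation error analysis}\label{app:approx}

\subsubsection{Regularization bias}

The following bounds are known \citep{CDV07,K23}. We include the proof for completeness.

\begin{proposition}\label{prop:reg}
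Let $a=c_\alpha/\mu$. Then
\[
\norm G\le a\,c_{\cH}^{(\alpha-1)/2},\qquad
\norm{Z-SG}\le a\,\gamma^{\alpha/2},\qquad
\tr(C_\gamma^{-1}C)=O(\gamma^{-\beta}).
\]
\end{proposition}

\begin{proof}
By (RC), $\norm{G^*h}=\norm{H^*C_\gamma^{-1}h}\le a\norm{C^{(1+\alpha)/2}C_\gamma^{-1}h}$. Since $\alpha\ge1$, this gives the first bound. Next, $S^*(Z-SG)=H-CG=\gamma G$, so
\[
\norm{(Z-SG)^*Sh}=\gamma\norm{G^*h}\le a\,\norm{\gamma C^{\alpha/2}C_\gamma^{-1}}\,\norm{C^{1/2}h}\le a\,\gamma^{\alpha/2}\norm{Sh}.
\]
Here we used $s^{\alpha/2}\gamma^{1-\alpha/2}\le s+\gamma$ for $s\ge0$. The second bound follows because $S$ has dense range. Finally, the trace is at most $c_{\cH}/\gamma$, which settles the case $\beta=1$. For $\beta<1$, (SD) bounds it by $\int_0^\infty\min(1,c_\beta s^{-1/\beta}/\gamma)\,ds=(c_\beta/\gamma)^\beta/(1-\beta)$.
\end{proof}

\subsubsection{Rank reduction bias}

\begin{proposition}\label{prop:rank}
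Let $d_C=\norm{C_\gamma^{-1/2}(\wh C-C)}$ and $d_H=\norm{C_\gamma^{-1/2}(\wh H-H)}$, and set
\[
b=\norm{Z-SG},\qquad v=d_H+d_C\norm G,\qquad \rho=b+3v .
\]
If $d_C\le\sqrt\gamma/2$, then \eqref{eq:key} and \eqref{eq:oracle} hold.
\end{proposition}

\begin{proof}
Consider the two norms $|f|_\pi=\norm{C_\gamma^{1/2}f}$ and $|f|_n=\norm{\wh C_\gamma^{1/2}f}$ on $\cH$. The first dominates both $\norm{Sf}$ and $\sqrt\gamma\norm f$. Since
$\bigl||f|_n^2-|f|_\pi^2\bigr|=|\langle f,(\wh C-C)f\rangle|\le d_C\,|f|_\pi\norm f$,
we have
\begin{equation}\label{eq:norms}
\bigl||f|_n-|f|_\pi\bigr|\le d_C\norm f
\qquad\text{and}\qquad
|f|_\pi^2\le2|f|_n^2 .
\end{equation}

Fix a unit vector $h$, and put $g=Gh$ and $z=\wh Gh-g$. Then $\wh C_\gamma z=(\wh H-H)h-(\wh C-C)g$. Taking the inner product with $z$ gives $|z|_n^2\le v|z|_\pi$. By \eqref{eq:norms}, $|z|_n\le\sqrt2\,v$ and $|z|_\pi\le2v$. Hence $\norm{Zh-S\wh Gh}\le b+2v$, which proves the first half of \eqref{eq:key}.

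By \eqref{eq:norms} again, $\norm{\wh Bh}=|g+z|_n$ differs from $|g|_\pi$ by at most $\sqrt2\,v+d_C\norm G\le3v$. In turn, $|g|_\pi$ differs from $\norm{Zh}$ by at most $b$, because
\[
\norm{Zh}-b\le\norm{Sg}\le|g|_\pi=\norm{C_\gamma^{-1/2}S^*Zh}\le\norm{Zh}.
\]
This proves the second half of \eqref{eq:key}. By the min--max principle, it implies $|\wh\sigma_k-\sigma_k|\le\rho$ for all $k$.

Let $P$ be the orthogonal projector onto the right singular vectors retained in $\SVDr{\wh B}$. Then $\wh G_r=\wh GP$ and $\norm{\wh B(I-P)}=\wh\sigma_{r+1}$. Therefore, by \eqref{eq:key},
\[
\error(\wh G_r)\le\norm{Z(I-P)}+\norm{(Z-S\wh G)P}\le\wh\sigma_{r+1}+2\rho\le\sigma_{r+1}+3\rho .\qedhere
\]
\end{proof}

\subsubsection{Integration bias}

We sum the trapezoid errors cell by cell, as \citet{K25} do, but bound each of them directly at the operator level.

\begin{proposition}\label{prop:quad}
As $\dt\to0$, uniformly in $\ell\ge1$, we have $\norm{(R_\mu-\widetilde R)S}\le\tau_\ell+o(\dt)$.
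\end{proposition}

\begin{proof}
Let $F(t)=e^{-\mu t}A_tS$ and $E_j=\int_{t_j}^{t_{j+1}}F(t)\,dt-\frac{\dt}2\bigl(F(t_j)+F(t_{j+1})\bigr)$. Then
\[
(R_\mu-\widetilde R)S=\sum_{j<\ell}E_j+\int_{t_\ell}^\infty F(t)\,dt,
\]
and the last integral has norm at most $\tau_\ell$.

The function $F$ is holomorphic and bounded by $\norm S$ on the open disc with center $t>0$ and radius $t\cos\theta$. Cauchy's estimate gives $\norm{F''(t)}\le2\norm S/(t\cos\theta)^2$. For $j\ge1$, two integrations by parts therefore yield
\[
\frac{\norm{E_j}}{\dt}=\frac1{2\dt}\Bigl\|\int_{t_j}^{t_{j+1}}(t-t_j)(t_{j+1}-t)F''(t)\,dt\Bigr\|\le\frac{\norm S}{6j^2\cos^2\theta}.
\]
Since $S$ is compact, $F$ is norm continuous at $0$. Hence $\norm{E_j}/\dt\to0$ for each fixed $j\ge0$, and $\sum_{j\ge0}\norm{E_j}/\dt\to0$ by dominated convergence.
\end{proof}

\subsection{Estimator's variance}\label{app:var}

\begin{proposition}\label{prop:conc}
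Let $0\le j<n$ and $q\ge1$ be integers, and let $s>0$. Let $Y_i=f(x_i,x_{i+j})$, $0\le i<n-j$, take values in a real separable Hilbert space, with $\EE Y_0=0$ and $\norm{Y_0}\le1$ almost surely. Put $V=\EE\norm{Y_0}^2$. With probability at least $1-ne^{-s}-3ne^{-w_\star q\dt}$,
\[
\Bigl\|\frac1{n-j}\sum_iY_i\Bigr\|\le2V+\frac{2(j+q)(s+2)}n .
\]
\end{proposition}

\begin{proof}
If $j>n/2$, the right side exceeds $1$ and there is nothing to prove. So let $n-j\ge n/2$.

Put $\Psi(z)=\sqrt{1+\norm z^2}$. For $\norm y\le1$, the increment $\zeta=\Psi(z+y)-\Psi(z)$ satisfies $|\zeta|\le\norm y$. By concavity of the square root, it also satisfies $\zeta\le\langle z,y\rangle/\Psi(z)+\norm y^2/2$. Hence
\begin{equation}\label{eq:step}
e^{\zeta}\le1+\zeta+\zeta^2\le1+\langle z/\Psi(z),y\rangle+2\norm y^2 .
\end{equation}

Write $\EE_k$ for expectation given $x_0,\dots,x_k$, with $\EE_k=\EE$ if $k<0$, and set
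\[
a_i=\norm{\EE_{i-q}Y_i}+2\,\EE_{i-q}\norm{Y_i}^2 .
\]
Split the indices into residue classes modulo $j+q$, and let $J$ be one class. For $i\in J$, let $z_i$ be the sum of the $Y_k$ with $k\in J$ and $k<i$. These $Y_k$, and all $a_k$ with $k\le i$, are functions of $x_0,\dots,x_{i-q}$. Since $\norm{z_i}\le\Psi(z_i)$, \eqref{eq:step} gives
\[
\EE_{i-q}\exp\bigl(\Psi(z_i+Y_i)-\Psi(z_i)-a_i\bigr)\le(1+a_i)e^{-a_i}\le1 .
\]
Conditioning successively, from the last index of $J$ to the first, we get $\EE\exp\bigl(\Psi(\sum_JY_i)-1-\sum_Ja_i\bigr)\le1$. There are at most $n$ nonempty classes. By Markov's inequality, outside an event of probability at most $ne^{-s}$,
\begin{equation}\label{eq:class}
\Bigl\|\sum_{i\in J}Y_i\Bigr\|\le s+1+\sum_{i\in J}a_i\qquad\text{for every class }J.
\end{equation}

It remains to bound the $a_i$. For $i<q$ we have $a_i=2V$. For $i\ge q$, the Markov property gives $\EE_{i-q}Y_i=(A_{q\dt}\,g)(x_{i-q})$, where $g=\EE[Y_0\mid x_0=\cdot\,]$ is centered and bounded by $1$. Thus $\EE\norm{\EE_{i-q}Y_i}\le e^{-w_\star q\dt}$ by \eqref{eq:decay}. The same argument applies to $\norm{Y_i}^2-V$ in place of $Y_i$, so $\EE|a_i-2V|\le3e^{-w_\star q\dt}$. By Markov's inequality, $\sum_ia_i\le2(n-j)V+1$ outside an event of probability at most $3ne^{-w_\star q\dt}$. To conclude, sum \eqref{eq:class} over the $j+q$ classes and divide by $n-j$.
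\end{proof}

\subsection{LaRRR operator norm error bound}\label{app:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $u=\ln(n/\delta)$. The symbols $O$ and $o$ refer to $\eps\to0$, with the process, the kernel, $\mu$ and $K$ fixed. They are uniform in all other parameters. By \eqref{eq:param},
\begin{equation}\label{eq:balance}
\gamma^{\alpha+\beta}\ \text{is of the same order as}\ \frac{u^3}{n\,\dt\,w_\star}=(\mu\eps)^{2(\alpha+\beta)/\alpha},
\qquad\text{and}\qquad\gamma^{\alpha/2}\le K\mu\eps .
\end{equation}
Since $u\ge\ln n\ge\ln2$, the limit $\eps\to0$ forces $n\to\infty$, $u\to\infty$ and $\gamma\to0$.

For each $0\le j\le\ell$, we apply Proposition~\ref{prop:conc} in the space of Hilbert--Schmidt operators on $\cH$ to
\[
Y_i=\kappa\,C_\gamma^{-1/2}\bigl(\phi(x_i)\otimes\phi(x_{i+j})-T_j\bigr),\qquad
\kappa=\frac{\gamma^{\beta+\alpha/2}}{\sqrt u},\qquad s=3u,\qquad q=\Bigl\lceil\frac{3u}{w_\star\dt}\Bigr\rceil .
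\]
For small $\eps$ we have $\norm{Y_i}_{\rm HS}\le2c_{\cH}\kappa/\sqrt\gamma\le1$, because $\alpha\ge1$. The total failure probability over all lags is then at most $4n^2e^{-3u}=4\delta^3/n\le\delta$. By Proposition~\ref{prop:reg} and \eqref{eq:balance},
\begin{gather*}
V\le\kappa^2c_{\cH}\tr(C_\gamma^{-1}C)=O(\gamma^{\alpha+\beta}/u),\\
\frac{(j+q)(s+2)}n=(1+t_j)\,O\Bigl(\frac{u^2}{n\dt}\Bigr)=(1+t_j)\,O(\gamma^{\alpha+\beta}/u).
\end{gather*}
Dividing by $\kappa$, we find that with probability at least $1-\delta$,
\begin{equation}\label{eq:lags}
\norm{C_\gamma^{-1/2}(\wh T_j-T_j)}\le(1+t_j)\,O\bigl(\gamma^{\alpha/2}/\sqrt u\bigr)\qquad\text{for all }0\le j\le\ell .
\end{equation}

We now work on this event. The case $j=0$ gives $d_C=o(\gamma^{\alpha/2})$. Hence $d_C=o(\eps)$, and $d_C\le\sqrt\gamma/2$ for small $\eps$. Next,
\[
\wh H-H=\sum_{j=0}^\ell m_j(\wh T_j-T_j)+S^*(\widetilde R-R_\mu)S,
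\qquad
\sum_{j=0}^\ell m_j(1+t_j)\le\dt\sum_{j\ge0}(1+t_j)e^{-\mu t_j}=O(1).
\]
So \eqref{eq:lags} and Proposition~\ref{prop:quad} give $d_H\le\tau_\ell+o(\eps)$. By Proposition~\ref{prop:reg} and \eqref{eq:balance}, $\norm G=O(1)$ and $b\le Kc_\alpha\eps$. Therefore $\rho\le2Kc_\alpha\eps+3\tau_\ell$ for small $\eps$, and Proposition~\ref{prop:rank} gives \eqref{eq:main}.

In case (a), $\tau_\ell=O(\eps^2)$, so $9\tau_\ell\le Kc_\alpha\eps$ for small $\eps$. The choice $\ell=\lfloor n/2\rfloor$ meets the condition of (a), because \eqref{eq:balance} gives $n\dt\ge\eps^{-2}$ for small $\eps$.

In case (b), $\ell\dt\to\infty$, so $\tau_\ell\to0$. Moreover $\sigma_{r+1}>0$, because $R_\mu$ is injective and $S$ has dense range in an infinite dimensional space. Hence $6Kc_\alpha\eps+9\tau_\ell\le\sigma_{r+1}$ for large $n$.
\end{proof}

When $L=L^*$, the algorithms of \citet{K25} replace $\wh T_j$ by $(\wh T_j+\wh T_j^*)/2$. The proof covers this variant too. In that case $T_j=T_j^*$, and symmetrizing $\phi(x_i)\otimes\phi(x_{i+j})$ leaves $Y_i$ centered and preserves the bounds on $\norm{Y_i}_{\rm HS}$ and $V$.

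\end{document}
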